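\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vT}{\bm{T}}
\newcommand{\vX}{\bm{X}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oG}{\overline{G}}
\newcommand{\Stot}{\Delta S^{\mathrm{tot}}_n}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The thermodynamic cost of learning a rule online in a large perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perceptron with $N$ thermally fluctuating weights can infer a linearly separable rule from examples. Goldt and Seifert bounded the thermodynamic efficiency of this process by $\eta\le1$. We show that for online learning in their model, the optimal efficiency is of order $1/N$. Suppose that the learning force grows at most linearly and lies in the span of $B=o(N)$ current inputs, chosen independently of teacher and noise, and that the generalisation error tends to $\epsilon\ne1/2$ as $N\to\infty$. Then the entropy production per weight is asymptotically at least $-4(N/B)\ln\sin\pi\epsilon$, for any schedule and any duration. Hence $\eta\le(1+o(1))B/(\pi^2N)$. For $B=1$, these constants are optimal among forces that may use the teacher's field. For smooth one-pass algorithms that use only the labels, we find the exact trade-off between dissipation and data. With $\alpha N$ samples, the least cost per weight is $2N\alpha^*/(1-\alpha^*/\alpha)$ to leading order, where $\alpha^*(\epsilon)N<\alpha N$ is the number of samples needed by the optimal noise-free online algorithm. The best limiting value of $N\eta$ in this class is $2/\pi^3$.
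\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A physical system that learns stores its knowledge in degrees of freedom that are exposed to thermal noise. It also tends to meet its examples one at a time, so it has to preserve what it already knows while it attends to the next one. Stochastic thermodynamics~\cite{seifert} lets us ask how much dissipation this requires.

Following their study of memorisation~\cite{gs-prl}, Goldt and Seifert posed this question for a neuron with $N$ weights that learns a rule from a teacher~\cite{gs}. They showed, for $N=1$ and for $N\to\infty$, that the mutual information between the true and the predicted label of a new input is at most the entropy production per weight. The ratio of the two is an efficiency, $\eta\le1$. They also observed that the heat diverges with $N$ for three standard online algorithms at constant learning rate. They left open the design of an optimal algorithm, and the relation between thermodynamic limits and those set by the amount of data.

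Later work has refined the second law for learning in several ways. Su \emph{et al.}~\cite{su} lowered the bound $\eta\le1$ for stationary bipartite jump processes by a term that depends on the transition rates. Kobayashi and Dechant~\cite{kobayashi} bounded the rate at which weights acquire Fisher information. Optimal transport gives lower bounds on the dissipation of training~\cite{seroussi,okanohara}, but these vanish when training is slow. Closest in spirit to our work, Tkachenko~\cite{tkachenko} found that annealing a physical network on one example at a time releases far more heat than the second law demands, even quasi-statically, and noted that batching would reduce this heat. That finding concerns a particular training scheme. Constraints on the available protocols are known to strengthen the second law in other settings~\cite{kolchinsky}, but we know of no bound showing that online learning as such has vanishing efficiency.

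Here we prove such a bound for the model of Ref.~\cite{gs} in the limit $N\to\infty$. If the learning force points along the current input, as assumed there, and the limiting error differs from $1/2$, then $\eta\le1$ can be replaced by
\begin{equation}
\eta\le\frac{1+o(1)}{\pi^2N}.
\end{equation}
Neither slow driving nor repeated samples can avoid this. We then solve the optimisation problem for smooth algorithms that see each sample once. The optimum is a damped version of the algorithm of Kinouchi and Caticha~\cite{kc}, and its cost is an explicit function of the error and the number of samples.

Sections~\ref{sec:model} and~\ref{sec:dynamics} set up the model and its thermodynamics. The general bound is stated in Sec.~\ref{sec:bound}, and the optimal algorithm is the subject of Sec.~\ref{sec:optimal}. Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the appendices.

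\section{Teacher, student and generalisation error}
\label{sec:model}

We use the model of Ref.~\cite{gs}. The teacher $\vT\in\mathbb{R}^N$ has independent standard normal components and gives the input $\vxi\in\{-1,1\}^N$ the label $\sigma_T=\sgn(\vT\cdot\vxi)$. A student with weights $\vw\in\mathbb{R}^N$ makes the noise-free prediction $\sigma=\sgn(\vw\cdot\vxi)$.

Let $\epsilon(\vT,\vw)$ be the probability that $\sigma\neq\sigma_T$ for a new, uniformly distributed input. After training for a time $\tau$, the generalisation error is $\epsilon_N=\E\,\epsilon(\vT,\vw(\tau))$, where $\E$ averages over all sources of randomness. Both labels change sign under $\vxi\to-\vxi$, so their mutual information is
\begin{equation}
I(\sigma_T:\sigma)=\ln2-S(\epsilon_N),\qquad S(\epsilon)=-\epsilon\ln\epsilon-(1-\epsilon)\ln(1-\epsilon).
\end{equation}

\section{Dynamics and thermodynamic cost}
\label{sec:dynamics}

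The weights start in equilibrium in the potential $k|\vw|^2/2$, with temperature and mobility equal to one. Rescaling $\vw\to\sqrt k\,\vw$ and $t\to kt$ changes neither the predictions nor the entropy production, so we take $k=1$. For $0\le t\le\tau$,
\begin{equation}
\label{eq:langevin}
\dd\vw=\bm F\,\dd t+\sqrt2\,\dd\bm W,\qquad \bm F=-\vw+\bm f,
\end{equation}
where $\bm W$ is a standard Wiener process and $\bm f$ is the learning force. We speak of an \emph{algorithm of batch size $B$} if the following conditions hold.
\begin{enumerate}
\item[(i)] At most $B$ training inputs are shown at any time, and they change finitely often. If $\Xi$ denotes the record of which inputs are shown when, then $\Xi$, $\vT$, $\vw(0)$ and $\bm W$ are independent.
\item[(ii)] The force is a Borel function $\bm f(t,\vw,\vT,\Xi)$ that lies in the span of the inputs shown at time $t$.
\item[(iii)] $|\bm f|\le C_N(1+|\vw|+|\vT|)$ for some finite $C_N$, which may grow arbitrarily fast with $N$.
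\end{enumerate}
Online learning is the case $B=1$. It includes the Hebbian, Perceptron and AdaTron rules with any bounded time-dependent learning rate. Inputs may be repeated, and may be held for arbitrarily long or short times.

Let $p$ be the density of $\vw(t)$ given $(\vT,\Xi)$. It obeys $\partial_tp=-\nabla\cdot(\bm vp)$ with $\bm v=\bm F-\nabla\ln p$. The heat released by the $n$th weight is $\Delta Q_n=\int_0^\tau\E[F_nv_n]\,\dd t$. As in Ref.~\cite{gs}, the cost of learning and the efficiency are
\begin{equation}
\Stot\equiv\frac1N\sum_{m=1}^N\bigl[\Delta S(w_m)+\Delta Q_m\bigr],\qquad
\eta\equiv\frac{I(\sigma_T:\sigma)}{\Stot},
\end{equation}
where $S(w_m)$ is the Shannon entropy of one weight. The average over $m$ is redundant when the weights are statistically identical.

We use the standard entropy balance~\cite{seifert}
\begin{equation}
\label{eq:balance}
\Sigma\equiv\int_0^\tau\E|\bm v|^2\,\dd t=\Delta S(\vw|\vT,\Xi)+\sum_n\Delta Q_n .
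\end{equation}
It holds, with $\int_0^\tau\E|\nabla\ln p|^2\dd t<\infty$, for a Gaussian initial state whenever $\int_0^\tau\E|\bm F|^2\dd t<\infty$~\cite{follmer,ags}. Condition (iii) ensures the latter. Since $\sum_nS(w_n)\ge S(\vw|\vT,\Xi)$, with equality at $t=0$, we have
\begin{equation}
\label{eq:perweight}
\Stot\ge\Sigma/N .
\end{equation}

\section{A bound for online and small-batch learning}
\label{sec:bound}

Our first main result is the following.

\begin{theorem}
\label{thm:bound}
For each $N$, take an algorithm of batch size $B=B_N$ and of any duration $\tau=\tau_N$. If $B/N\to0$ and $\epsilon_N\to\epsilon\in[0,1]$, then
\begin{equation}
\label{eq:main}
\liminf_{N\to\infty}\frac BN\,\Stot\ \ge\ -4\ln\sin\pi\epsilon .
\end{equation}
If moreover $\epsilon\ne1/2$, then
\begin{equation}
\label{eq:eta}
\limsup_{N\to\infty}\frac NB\,\eta\ \le\ \frac{\ln2-S(\epsilon)}{-4\ln\sin\pi\epsilon}\ \le\ \frac1{\pi^2}.
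\end{equation}
\end{theorem}

Inequality~\eqref{eq:main} is proved in Appendices~\ref{app:bound} and~\ref{app:angle}, and it gives the first inequality in~\eqref{eq:eta}. For the second, put $c=1-2\epsilon$. The functions $\ln2-S(\epsilon)$ and $-(4/\pi^2)\ln\sin\pi\epsilon$ vanish at $c=0$ together with their first derivatives. Their second derivatives in $c$ are $1/(1-c^2)$ and $1/\cos^2(\pi c/2)$. The former is the smaller because $|\sin(\pi c/2)|\ge|c|$.

The second law requires a cost of order one per weight, whereas Theorem~\ref{thm:bound} requires order $N/B$. Intuitively, the overlap $\vT\cdot\vw$ of a trained student is of order $N$ and decays at unit rate. A force along one input has a component of relative size $N^{-1/2}$ along the teacher. To make up for the decay it must have magnitude of order $N$, and so it dissipates of order $N^2$ in total. The proof rules out every way around this estimate, such as stiff traps, inputs held for a long time, or very large weights.

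\section{Optimal online learning in large networks}
\label{sec:optimal}

Theorem~\ref{thm:bound} allows the force to depend on the teacher in any way. We now take $B=1$, and determine the price of seeing only the labels and of having a limited number of samples.

\subsection{Smooth one-pass algorithms}

Define the order parameters and the fields of the current input,
\begin{equation}
\cQ=\frac{|\vw|^2}N,\qquad \cR=\frac{\vT\cdot\vw}N,\qquad
x=\frac{\vT\cdot\vxi^\mu}{\sqrt N},\qquad y=\frac{\vw\cdot\vxi^\mu}{\sqrt N}.
\end{equation}
The inputs $\vxi^\mu$ are now independent and uniform. Input $\mu$ is shown once, during $[t_\mu,t_{\mu+1})$, where $t_1=0$ and $t_{\mu+1}=t_\mu+h(t_\mu)/N$. It exerts the force
\begin{equation}
\bm f=\sqrt N\,\vxi^\mu\,G(t,s,\cQ,y,x),\qquad s=\frac{t-t_\mu}{t_{\mu+1}-t_\mu}.
\end{equation}
The factor $\sqrt N$ is the scaling of the learning rate used in Ref.~\cite{gs}.

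We call this a \emph{smooth one-pass algorithm} if $\tau$, $h>0$ and $G$ do not depend on $N$, and if $h$, $1/h$ and $G$ are bounded and Lipschitz, apart from jumps at $x=0$ and at finitely many values of $t$. It is \emph{label-based} if $G$ depends on $x$ only through $\sigma_T=\sgn x$. Hebbian learning, $G=\nu(t)\sigma_T$, is an example, and so are smoothed and truncated Perceptron and AdaTron rules. The algorithm uses $\alpha N+o(N)$ samples, where $\alpha=\int_0^\tau\dd t/h$.

\subsection{Equations of motion}

The student's field moves by an amount of order one while a sample is shown. At fixed $t$, $\cQ$ and $x$, let $y_s$ solve
\begin{equation}
\label{eq:flow}
\partial_sy_s=h(t)\,G(t,s,\cQ,y_s,x),\qquad y_0=y .
\end{equation}
An overline denotes the average over $s\in[0,1]$ along this trajectory. Angled brackets denote the average over centred Gaussian $(x,y)$ with $\langle x^2\rangle=1$, $\langle xy\rangle=\cR$ and $\langle y^2\rangle=\cQ$.

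\begin{lemma}
\label{lem:ode}
For a smooth one-pass algorithm, $(\cR,\cQ)$ converges in probability as $N\to\infty$ to the solution of
\begin{equation}
\label{eq:ode}
\dot\cR=-\cR+\langle x\oG\rangle,\qquad
\dot\cQ=2-2\cQ+2\langle y\oG\rangle+h\langle\oG^{\,2}\rangle,
\end{equation}
with $\cR(0)=0$ and $\cQ(0)=1$. This solution has $\cQ>\cR^2$. With $\theta=\arccos(\cR/\sqrt\cQ)$,
\begin{equation}
\epsilon_N\to\epsilon=\frac{\theta(\tau)}\pi,\qquad
\frac{\Stot}N\to\cC\equiv\int_0^\tau\bigl\langle\overline{G^2}\bigr\rangle\,\dd t .
\end{equation}
\end{lemma}

Equations of this type are standard~\cite{mace,gs}. Appendix~\ref{app:ode} derives them for binary inputs, keeping the motion within each presentation.

\subsection{The trade-off between dissipation and data}

Write $x=\hat y\cos\theta+z\sin\theta$, where $\hat y=y/\sqrt\cQ$ and $z$ are independent standard normal variables. Let $\varphi$ be the standard normal density and $H(u)=\int_u^\infty\varphi$. The best estimate of $z$ from the student's field and the label, and its mean square, are
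\begin{equation}
\label{eq:chi}
\hat z\equiv\langle z\,|\,y,\sigma_T\rangle=\frac{\sigma_T\,\varphi(u)}{H(-\sigma_Tu)},\qquad
\chi(\theta)\equiv\langle\hat z^2\rangle=\Bigl\langle\frac{\varphi(u)^2}{H(u)H(-u)}\Bigr\rangle,
\end{equation}
with $u=\hat y\cot\theta$. Kinouchi and Caticha~\cite{kc} found that, without noise, updates proportional to $\hat z$ make the best use of each sample. Their algorithm reaches the error $\epsilon<1/2$ after $\alpha^*(\epsilon)N$ samples, where
\begin{equation}
\label{eq:alphastar}
\alpha^*(\epsilon)=2\int_{\pi\epsilon}^{\pi/2}\frac{\cot\theta}{\chi(\theta)}\,\dd\theta ,
\end{equation}
and $\alpha^*\simeq0.88/\epsilon$ for small $\epsilon$. Our second main result is that the same function fixes the thermodynamic cost.

\begin{theorem}
\label{thm:optimal}
Every label-based smooth one-pass algorithm with limiting error $\epsilon<1/2$ satisfies
\begin{equation}
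\label{eq:tradeoff}
\frac2{\cC}+\frac1\alpha\le\frac1{\alpha^*(\epsilon)} .
\end{equation}
Conversely, let $0<\epsilon<1/2$ and $\alpha>\alpha^*(\epsilon)$. Among such algorithms with limiting error at most $\epsilon$ and sample ratio at most $\alpha$,
\begin{equation}
\label{eq:inf}
\inf\cC=\frac{2\alpha^*(\epsilon)}{1-\alpha^*(\epsilon)/\alpha}.
\end{equation}
For smooth one-pass algorithms that need not be label-based, both statements hold with $\alpha^*(\epsilon)$ replaced by $-2\ln\sin\pi\epsilon$.
\end{theorem}

\begin{proof}[Proof of~\eqref{eq:tradeoff}]
Put $g^2=\langle\oG^{\,2}\rangle\le\langle\overline{G^2}\rangle$. Equations~\eqref{eq:ode} give
\begin{equation}
\label{eq:theta}
\dot\theta=-\frac{\langle z\oG\rangle}{\sqrt\cQ}+\frac{\cot\theta}{\cQ}\Bigl(1+\frac{hg^2}2\Bigr).
\end{equation}
For a label-based algorithm, $\oG$ is a function of $y$ and $\sigma_T$, so $\langle z\oG\rangle=\langle\hat z\oG\rangle\le g\sqrt\chi$. Let $\psi=\cot\theta/\sqrt{\chi\cQ}$. For $\theta<\pi/2$ and any $\omega\in[0,1]$,
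\begin{equation}
\frac{\dd}{\dd t}\alpha^*(\theta/\pi)\le2g\psi-(2+hg^2)\psi^2\le\frac{g^2}{2+hg^2}\le(1-\omega)^2\frac{g^2}2+\frac{\omega^2}h .
\end{equation}
Extend $\alpha^*$ by zero to $\epsilon\ge1/2$. It remains continuously differentiable, and the outer inequality then holds for all $\theta$. Integration gives $\alpha^*(\epsilon)\le(1-\omega)^2\cC/2+\omega^2\alpha$. Minimising over $\omega$ yields~\eqref{eq:tradeoff}.

Without the restriction to labels, the same argument applies with $\hat z=z$ and $\chi=1$. The right-hand side of~\eqref{eq:alphastar} is then $-2\ln\sin\pi\epsilon$.
\end{proof}

Algorithms that approach~\eqref{eq:inf} are constructed in Appendix~\ref{app:construction}. They make the fraction $\alpha^*/\alpha$ of the Kinouchi--Caticha step, and their presentation times are chosen so that every sample releases the same mean heat.

\subsection{Efficiency}

Letting $\alpha\to\infty$ in the last part of Theorem~\ref{thm:optimal} gives the cost $-4\ln\sin\pi\epsilon$. Hence inequality~\eqref{eq:main} cannot be improved for $B=1$ at any $0<\epsilon<1/2$. Letting $\epsilon\to1/2$ shows the same for the constant $1/\pi^2$ in~\eqref{eq:eta}.

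For label-based smooth one-pass algorithms with unlimited data, the least cost is $2\alpha^*(\epsilon)N$ per weight. Thus \emph{each} weight must produce an entropy of $2k_B$ for every sample that the optimal noise-free student would need. The cost diverges as the number of samples decreases to that noise-free minimum.

To find the best efficiency in this class, compare the Gaussian measure of a square with that of its circumscribed disc. This gives $[1-2H(u)]^2\le1-e^{-u^2}$, or $H(u)H(-u)\ge e^{-u^2}/4$. Therefore $\chi\le2/\pi$, with equality at $\theta=\pi/2$, and $2\alpha^*\ge-2\pi\ln\sin\pi\epsilon$. Together with the second inequality in~\eqref{eq:eta}, this shows that
\begin{equation}
\label{eq:besteta}
\sup\ \lim_{N\to\infty}N\eta=\frac2{\pi^3},
\end{equation}
where the supremum is over label-based smooth one-pass algorithms with $\epsilon<1/2$. It is approached for $\alpha\to\infty$ and $\epsilon\to1/2$.

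Hebbian learning is enough to approach this value. For $G=\nu_0e^{t-\tau}\sigma_T$, Eqs.~\eqref{eq:ode} give $\cQ-\cR^2\to1$, $\cR(\tau)\to\nu_0/\sqrt{2\pi}$ and $\cC\to\nu_0^2/2$ as $h\to0$ and $\tau\to\infty$. Its cost is thus $\pi\cot^2\pi\epsilon$. This is optimal to leading order near $\epsilon=1/2$, but for small errors it grows as $\epsilon^{-2}$, against $\epsilon^{-1}$ for the optimum.

\section{Concluding perspectives}
\label{sec:conclusion}

In a large perceptron whose learning force points along the current input, the optimal efficiency at any fixed error $0<\epsilon<1/2$ is of order $1/N$. The divergence of the heat seen in the examples of Ref.~\cite{gs} is therefore unavoidable. Under conditions (i)--(iii), an efficiency of order one at such an error requires a batch size at least proportional to $N$. For smooth one-pass algorithms, Eq.~\eqref{eq:tradeoff} combines the thermodynamic limit and the limit set by the data in one sharp inequality.

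Our results are asymptotic in $N$ and concern the total entropy production. They do not sharpen the second inequality of Ref.~\cite{gs}, which counts only the excess heat. For online algorithms that use only the labels, but reuse samples or otherwise leave the smooth one-pass class, we have placed the best limiting value of $N\eta$ between $2/\pi^3$ and $1/\pi^2$. Its exact value is open. It would also be interesting to study students that choose their own inputs, which condition (i) excludes.

\appendix

\section*{Appendices}

Appendices~\ref{app:bound} and~\ref{app:angle} prove Theorem~\ref{thm:bound}. Appendices~\ref{app:ode} and~\ref{app:construction} complete the proof of Theorem~\ref{thm:optimal}. We write $o_P$ and $O_P$ for orders of magnitude in probability.

\section{Derivation of inequality~\eqref{eq:main}}
\label{app:bound}

By~\eqref{eq:perweight}, it suffices to consider a subsequence along which $B\Sigma/N^2\to\cC_0<\infty$, and to show that $\cC_0\ge-4\ln\sin\pi\epsilon$. We may also assume that $\epsilon(\vT,\vw(\tau))$ converges in law to a random variable $\epsilon_\infty$, whose mean is $\epsilon$. An integer $J\ge2$ is held fixed until the last step.

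\subsection{An equivalent process}

Let $P_t$ be the orthogonal projector onto the span of the inputs shown at time $t$, and $P_t^\perp=1-P_t$. We continue the process to $t<0$ in equilibrium, with $\bm f=0$, $P_t=0$ and $\bm v=0$. By (ii),
\begin{equation}
\label{eq:vperp}
P_t^\perp\bm v=-P_t^\perp(\vw+\nabla\ln p).
\end{equation}
Put $m_t=\E|P_t^\perp\vw|^2$. Integration by parts gives $\E[\bm v\cdot P^\perp_t\vw]=-m_t+\E\tr P_t^\perp$. Hence $m_t\le N+(m_t\E|\bm v|^2)^{1/2}$, and so $m_t\le2N+\E|\bm v|^2$ for almost every $t$. With $L=2\ln(N/B)$, there is therefore a deterministic time $t_0\in[\tau-L-1,\tau-L]$ such that
\begin{equation}
\label{eq:start}
m_{t_0}\le2N+\Sigma=O(N^2/B).
\end{equation}

By~\eqref{eq:vperp}, the equation for $p$ can be written with $\bm u=P_t\bm v$ as
\begin{equation}
\partial_tp=-\nabla\cdot\bigl[(\bm u-P^\perp_t\vw)p\bigr]+\nabla\cdot P_t^\perp\nabla p .
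\end{equation}
We now use the superposition principle of Figalli and Trevisan (Ref.~\cite{figalli}, and Theorem 2.5 of Ref.~\cite{trevisan}). Suppose that a weakly continuous family of probability measures solves a Fokker--Planck equation, and that the drift and the possibly degenerate diffusion matrix are Borel and integrable over time and these measures. The principle states that the measures are then the one-time marginals of a weak solution of the associated stochastic differential equation.

We apply it with $\vT$ and a real number encoding $\Xi$ as additional coordinates that do not move. Integrability follows from $\Sigma<\infty$ and (iii). We obtain a process on $[t_0,\tau]$,
\begin{equation}
\label{eq:X}
\dd\vX_t=(\bm u_t-P_t^\perp\vX_t)\,\dd t+\sqrt2\,P_t^\perp\dd\tilde{\bm W}_t ,
\end{equation}
such that $(\vT,\Xi,\vX_t)$ has the law of $(\vT,\Xi,\vw(t))$ at each time. Here $\bm u_t=P_t\bm u_t$ is adapted, and $\E\int|\bm u_t|^2\dd t\le\Sigma$. The increments of the Wiener process $\tilde{\bm W}$ are independent of the past, which includes $\vT$ and $\Xi$.

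Let $\Phi(t,s)$ be the propagator of $\dot{\bm b}=-P_t^\perp\bm b$, and put $\Phi_t=\Phi(\tau,t)$. Then $\|\Phi_t\|\le1$ and $\dot\Phi_t=\Phi_tP_t^\perp$. Set $\gamma_t=e^{-2(\tau-t)}$, and define $t_1<\dots<t_J=\tau$ by $\gamma_{t_j}=j/J$. For large $N$ we have $t_0<t_1$, and solving~\eqref{eq:X} gives
\begin{equation}
\label{eq:decomp}
\vX_\tau=\Phi_{t_0}\vX_{t_0}+\sum_{j=1}^J(\bm d_j+\bm\zeta_j),\qquad
\bm d_j=\int_{t_{j-1}}^{t_j}\!\Phi_t\bm u_t\,\dd t,\qquad
\bm\zeta_j=\sqrt2\int_{t_{j-1}}^{t_j}\!\Phi_tP_t^\perp\dd\tilde{\bm W}_t .
\end{equation}

\subsection{Removing the directions favoured by the schedule}

Motion is cheap along an input that is held for a long time. The next lemma shows that there are few such directions. Let
\begin{equation}
M_j=\int_{t_{j-1}}^{t_j}\Phi_tP_t\Phi_t^\top\,\dd t,\qquad \beta=\sqrt{B/N},
\end{equation}
and let $\Gamma_j$ be the covariance of $\bm\zeta_j$ given $\Xi$.

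\begin{lemma}
\label{lem:proj}
There is an orthogonal projector $\Pi$, determined by $\Xi$, whose kernel has dimension $o(N)$ and for which the following hold. All estimates are uniform in $\Xi$.
\begin{enumerate}
\item[(a)] $|\Pi\Phi_{t_0}\bm b|\le(B/N)|P_{t_0}^\perp\bm b|$ for every vector $\bm b$.
\item[(b)] $A_j\equiv\Pi M_j\Pi$ satisfies $\|A_j\|\le\beta$ and $\tr A_j\le(1+o(1))B/(2J)$.
\item[(c)] $\Gamma_j\le1$ and $\tr\Gamma_j=N/J+o(N)$. Moreover $\Gamma_j\le1/J+\Omega_j$, where $\Omega_j\ge0$ and $\tr\Omega_j\le B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Liouville's formula, the logarithm of a $2B$-dimensional volume carried by the flow changes at the rate $-\tr(P_t^\perp P')\le-B$, where $P'$ projects onto the subspace it spans. The product of the $2B$ largest singular values of $\Phi_{t_0}$ is thus at most $e^{-BL}$. Hence fewer than $2B$ singular values exceed $e^{-L/2}=B/N$. Claim (a) holds if $\Pi$ annihilates the corresponding left singular vectors and the range of $\Phi_{t_0}P_{t_0}$.

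(b) Let $1_j$ be the indicator of $[t_{j-1},t_j]$, and put
\[
Z_t=\gamma_t\int_{t_0}^t1_j(s)\,\Phi(t,s)P_s\Phi(t,s)^\top\dd s .
\]
Then $Z_{t_0}=0$, $Z_\tau=M_j$ and $\dot Z=P_tZ+ZP_t+\gamma_t1_jP_t$. Let $\phi$ be smooth and concave on $[0,\infty)$, with $\phi(0)=0$, $0\le\phi'\le1$ and $\phi\le\beta$. Since $z\phi'(z)\le\phi(z)\le\beta$,
\[
\frac{\dd}{\dd t}\tr\phi(Z)=\tr\bigl[P_t(2Z+\gamma_t1_j)\phi'(Z)\bigr]\le B(2\beta+\gamma_t1_j).
\]
We integrate and let $\phi(z)\to\min(z,\beta)$. As $\beta L\to0$, this gives
\[
\tr\min(M_j,\beta)\le2B\beta(L+1)+\frac B{2J}=(1+o(1))\frac B{2J}.
\]
So $M_j$ has $O(B/\beta)=o(N)$ eigenvalues above $\beta$. Claim (b) holds if $\Pi$ annihilates their eigenvectors. We take the kernel of $\Pi$ to be the span of all the vectors named in (a) and (b).

(c) From $\partial_t(\Phi_t\Phi_t^\top)=2\Phi_tP^\perp_t\Phi_t^\top$ we get $\Gamma_j=\Phi_{t_j}\Phi_{t_j}^\top-\Phi_{t_{j-1}}\Phi_{t_{j-1}}^\top\le1$ and
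\[
\Phi_t\Phi_t^\top=\gamma_t+\Omega(t),\qquad \Omega(t)=2\int_t^\tau e^{-2(s-t)}\Phi_sP_s\Phi_s^\top\dd s .
\]
Here $\Omega(t)\ge0$ and $\tr\Omega(t)\le B$. Since $\gamma_{t_0}\to0$, the claim follows with $\Omega_j=\Omega(t_j)$.
\end{proof}

\subsection{Reduction to $J+1$ dimensions}

Define $U_j=(B/N^2)\int_{t_{j-1}}^{t_j}|\bm u_t|^2\dd t$ and $U=\sum_jU_j$, so that $\E U\le\cC_0+o(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
(\bm b\cdot\Pi\bm d_j)^2\le\frac{N^2U_j}B\,\bm b\cdot A_j\bm b\qquad\text{for all }\bm b .
\end{equation}
Lemma~\ref{lem:proj} and Eq.~\eqref{eq:start} now give
\begin{equation}
\label{eq:sizes}
|\Pi\Phi_{t_0}\vX_{t_0}|=o_P(\sqrt N),\qquad |\Pi\bm d_j|=O_P(N^{3/4}),\qquad|\Pi\vX_\tau|=O_P(N^{3/4}).
\end{equation}

We resolve the final weights along the teacher and along the noise of each time interval. Put $\ve_0=\Pi\vT/\sqrt N$ and $\ve_i=\sqrt{J/N}\,\Pi\bm\zeta_i$ for $1\le i\le J$. Given $\Xi$, these are independent centred Gaussian vectors with covariances at most $J/N$. For a symmetric matrix $A$ determined by $\Xi$, the conditional variance of $\ve_i\cdot A\ve_l$ is therefore at most $2(J/N)^2\tr A^2$.

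Taking $A=1$ and using Lemma~\ref{lem:proj}(c) gives $\ve_i\cdot\ve_l=\delta_{il}+o_P(1)$. For $A=A_j$, the variances are $O(\beta B/N^2)=o(B^2/N^2)$. The means vanish for $i\ne l$, and are at most $(\tr A_j+J\beta B)/N$ for $i=l$. The matrix $(\ve_i\cdot A_j\ve_l)_{i,l}$ thus has norm at most $(1+o_P(1))B/(2JN)$. Applying~\eqref{eq:cs} to linear combinations of the $\ve_i$, we find that $a_{ij}=\ve_i\cdot\bm d_j/\sqrt N$ satisfies
\begin{equation}
\label{eq:aij}
2J\sum_{i=0}^Ja_{ij}^2\le U_j+o_P(1).
\end{equation}

The force cannot cancel noise that has not yet arrived. Indeed, for $i>j$ and given the past up to $t_j$, the variable $a_{ij}$ is centred Gaussian with variance at most $J|\Pi\bm d_j|^2/N^2=o_P(1)$. So $a_{ij}=o_P(1)$ for $i>j$. By~\eqref{eq:decomp} and~\eqref{eq:sizes}, the coordinates $c_i=\ve_i\cdot\vX_\tau/\sqrt N$ are then
\begin{equation}
c_0=\sum_{j=1}^Ja_{0j}+o_P(1),\qquad c_i=J^{-1/2}+\sum_{j=i}^Ja_{ij}+o_P(1)\quad(i\ge1).
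\end{equation}
In particular, $\bm c=(c_0,\dots,c_J)$ is $O_P(1)$. Summing~\eqref{eq:aij} over $j$, and using the Cauchy--Schwarz inequality for each $i$, we obtain
\begin{equation}
\label{eq:quadratic}
U\ge2c_0^2+\sum_{i=1}^J\frac{2J}{J-i+1}\bigl(c_i-J^{-1/2}\bigr)^2-o_P(1).
\end{equation}

\subsection{The angle between student and teacher}

For $\cA\subset\{1,\dots,N\}$, let $\vw^\cA$ be $\vw$ with the components in $\cA$ set to zero, and define
\begin{equation}
\label{eq:rho}
\rho(\vT,\vw)=\max_{|\cA|\le\ln N}\frac{|\vT\cdot\vw^\cA|}{|\vT|\,|\vw^\cA|}.
\end{equation}
We claim that $\rho=\rho(\vT,\vX_\tau)$ obeys
\begin{equation}
\label{eq:cone}
\rho\,|\bm c|\le|c_0|+o_P(1).
\end{equation}

Let $\Pi_\cA$ be the orthogonal projector onto the image under $\Pi$ of the vectors supported in $\cA$. The orthogonal projector $\Pi'=\Pi-\Pi_\cA$ annihilates these vectors, so
\[
\bm Y\equiv\Pi'\vX_\tau/\sqrt N=\Pi'\vX^\cA_\tau/\sqrt N .
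\]
Each $\Pi_\cA$ has rank at most $\ln N$, and there are $e^{O(\ln^2N)}$ sets $\cA$. Gaussian concentration and a union bound give $\max_\cA|\Pi_\cA\ve_i|=O_P(N^{-1/2}\ln N)$. Together with~\eqref{eq:sizes}, and since the kernel of $\Pi$ has dimension $o(N)$, this shows that, uniformly in $\cA$,
\[
\ve_i\cdot\bm Y=c_i+o_P(1),\qquad|(1-\Pi')\vT|=o_P(\sqrt N).
\]
Take the maximising $\cA$. Then $|\vT\cdot\vX_\tau^\cA|\le N|\ve_0\cdot\bm Y|+o_P(\sqrt N)|\vX_\tau^\cA|$ and $|\vX^\cA_\tau|\ge\sqrt N|\bm Y|$. Hence $(\rho-o_P(1))|\bm Y|\le|c_0|+o_P(1)$. Since the $\ve_i$ are asymptotically orthonormal, Bessel's inequality gives $|\bm Y|\ge|\bm c|-o_P(1)$. This proves~\eqref{eq:cone}.

Let $\lambda=\min\{J,\rho^2/(1-\rho^2)\}$. By~\eqref{eq:cone}, $c_0^2\ge\lambda\sum_{i\ge1}c_i^2-o_P(1)$. We insert this in~\eqref{eq:quadratic} and minimise over each $c_i$, with the result
\begin{equation}
U\ge\Lambda_J(\rho)-o_P(1),\qquad\Lambda_J(\rho)\equiv\sum_{l=1}^J\frac{2\lambda}{J+l\lambda}.
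\end{equation}
The function $\Lambda_J$ is continuous and non-decreasing on $[0,1]$. It tends pointwise to $-2\ln(1-\rho^2)$ as $J\to\infty$, including the value $+\infty$ at $\rho=1$.

Almost surely $\vX_\tau$ has no zero component, and $\max_n|T_n|/|\vT|\to0$ in probability. Lemma~\ref{lem:angle} below therefore gives $|\cos\pi\epsilon(\vT,\vX_\tau)|\le\rho+o_P(1)$. As $U\ge0$ and $\Lambda_J$ is bounded, we may take expectations to get $\cC_0\ge\E\Lambda_J(|\cos\pi\epsilon_\infty|)$. Finally let $J\to\infty$. Fatou's lemma and the convexity of $-\ln\sin$ yield
\begin{equation}
\cC_0\ge\E[-4\ln\sin\pi\epsilon_\infty]\ge-4\ln\sin\pi\epsilon .
\end{equation}
This proves~\eqref{eq:main}.

\section{Angle and generalisation error for binary inputs}
\label{app:angle}

The usual formula $\epsilon=\theta/\pi$ can fail for binary inputs if a few weights are much larger than the rest, which a general algorithm might arrange. This is why we removed components in~\eqref{eq:rho}. The proof below is the critical-index argument of Refs.~\cite{servedio,dgjsv}.

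\begin{lemma}
\label{lem:angle}
If $\max_n|T_n|/|\vT|\to0$ as $N\to\infty$, then, uniformly over all $\vw$ without zero components,
\[
|1-2\epsilon(\vT,\vw)|\le\frac2\pi\arcsin\rho(\vT,\vw)+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1)$, and choose integers $m,q$ with $(1-\kappa^2)^{m/2}\le\kappa^2/3$ and $2^{-q}\le\kappa$. Order the components so that $|w_1|\ge|w_2|\ge\cdots$, and let $r_j^2=\sum_{n\ge j}w_n^2$. Note that $1-2\epsilon$ is the mean of $\sigma\sigma_T$.

Suppose first that $|w_j|\le\kappa r_j$ for some $j\le qm$, and condition on $\xi_1,\dots,\xi_{j-1}$. Up to a shift $o(1)$, the pair $(\vT\cdot\vxi/|\vT|,\ \sum_{n\ge j}w_n\xi_n/r_j)$ is a sum of independent centred vectors of length at most $\kappa+o(1)$. Its covariance $\rho'$ satisfies $|\rho'|\le\rho$ once $\ln N\ge qm$. By Lindeberg's theorem and compactness of $[-1,1]$, its distribution function is uniformly within $\delta(\kappa)+o(1)$ of that of a standard Gaussian pair $(x,y)$ with correlation $\rho'$, where $\delta(\kappa)\to0$ as $\kappa\to0$. For any offset $b$,
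\[
|\E\sgn(x)\sgn(y+b)|\le\E\bigl|\E[\sgn x\,|\,y]\bigr|=\frac2\pi\arcsin|\rho'| .
\]
The claim thus holds up to $O(\delta(\kappa))+o(1)$.

Otherwise, $r_{j+1}^2\le(1-\kappa^2)r_j^2$ for all $j\le qm$. For the $q$ indices $j=1,1+m,\dots,1+(q-1)m$ we then have $r_{j+m}\le\kappa|w_j|/3$. Each of these $q$ weights is at most a third of the previous one in modulus. Their $2^q$ signed sums are therefore at least $a=|w_{1+(q-1)m}|$ apart, and $|\vw\cdot\vxi|<a/2$ has probability at most $2^{-q}\le\kappa$. By Chebyshev's inequality, $|\sum_{n>qm}w_n\xi_n|\ge a/2$ also has probability at most $\kappa$. So $\sigma$ agrees with a function of $\xi_1,\dots,\xi_{qm}$ with probability at least $1-2\kappa$. Given these components, $\sigma_T$ has mean $o(1)$ by the central limit theorem. Hence $|1-2\epsilon|\le4\kappa+o(1)$.

Letting $\kappa\to0$ after $N\to\infty$ completes the proof.
\end{proof}

\section{The learning dynamics in the thermodynamic limit}
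\label{app:ode}

Here we prove Lemma~\ref{lem:ode}. Constants $C$ may depend on the algorithm but not on $N$. While sample $\mu$ is shown, It\^o's formula gives
\begin{subequations}
\label{eq:ito}
\begin{align}
\dd y&=(NG-y)\,\dd t+\sqrt{2/N}\,\vxi^\mu\cdot\dd\bm W,\\
\dd\cR&=(xG-\cR)\,\dd t+(\sqrt2/N)\,\vT\cdot\dd\bm W,\\
\dd\cQ&=2(1-\cQ+yG)\,\dd t+(2\sqrt2/N)\,\vw\cdot\dd\bm W .
\end{align}
\end{subequations}

\emph{Moments.} At time $t_\mu$ the new input is independent of $(\vT,\vw)$, and during its presentation the force shifts $y$ by at most $C$. Khintchine's inequality then gives $\E|y(t)|^{2q}\le C_q[1+\E\cQ(t_\mu)^q]$ for every positive integer $q$. By It\^o's formula for $\cQ^q$ and Gronwall's lemma, all moments of $\cQ$ and $y$ are bounded uniformly in $N$ and $t$. So are those of $x$ and $\cR$.

Within one presentation, $\cQ$ changes by $O(1/N)$, and the noise and damping in $y$ contribute $O(N^{-1/2})$, in every $L^q$. By Gronwall's lemma in $s$, the values of $y$ and $G$ therefore differ by $O(N^{-1/2})$ in every $L^q$ from those on the trajectory~\eqref{eq:flow}. The exceptions are the $O(1)$ presentations that contain a jump in $t$ or the end point $\tau$. They change $\cR$, $\cQ$ and each $w_n$ by $O(N^{-1/2})$ in every $L^q$, and do not affect the estimates below.

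\emph{No weight is large.} Let $\delta=h(t_\mu)/N$. Up to $O(1/N)$ in $L^4$, the increment $\Delta w_n$ over one presentation is $-\delta w_n+\sqrt N\delta\,\xi_n^\mu\oG$ plus centred Gaussian noise of variance at most $2\delta$. Flipping $\xi^\mu_n$ shifts $y$ by $2|w_n|/\sqrt N$ and $x$ by $2|T_n|/\sqrt N$, and may change the label. The average over the new input thus obeys
\[
\sqrt N\,\bigl|\E_{\vxi}[\xi_n^\mu\oG]\bigr|\le C\Bigl[|w_n|+|T_n|+\sqrt N\,\mathbb P_{\vxi}\bigl(|x|\le2|T_n|/\sqrt N\bigr)\Bigr].
\]
By the Berry--Esseen theorem, the probability is at most $C(|T_n|/|\vT|+\sum_m|T_m|^3/|\vT|^3)$, which is $O(N^{-1/2})$ in $L^4$. So the conditional mean of $\Delta w_n$ has $L^4$ norm at most $C(1+\|w_n\|_4)/N$, while $\|\Delta w_n\|_4\le CN^{-1/2}$. Expanding the fourth power gives
\[
\E(w_n+\Delta w_n)^4\le(1+C/N)\E w_n^4+C/N .
\]
There are $O(N)$ presentations, so $\E w_n^4\le C$. Hence $\E\max_nw_n^4/N^2\le C/N$ at every $t_\mu$ and at $\tau$.

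\emph{Convergence.} Lindeberg's theorem now applies to $(x,y)$ given $(\vT,\vw(t_\mu))$. The functions $x\oG$, $y\oG$, $\oG^{\,2}$ and $\overline{G^2}$ are locally Lipschitz away from $x=0$ and grow at most linearly. Their averages over the new input thus differ from the Gaussian averages by $o(1)$ in $L^1$, uniformly in $\mu$. In the Gaussian averages we write $y=\cR x+\sqrt{\max(V,0)}\,x'$, with $V=\cQ-\cR^2$ and $x'$ an independent standard normal variable.

Equation~\eqref{eq:flow} gives $\overline{y_sG}=y\oG+h\oG^{\,2}/2$. We sum~\eqref{eq:ito} over presentations. The martingale parts have variance $O(1/N)$, so $(\cR,\cQ)$ satisfies the integrated form of~\eqref{eq:ode} up to $o_P(1)$, uniformly in time. The right-hand side of~\eqref{eq:ode} is locally Lipschitz in the region $V>0$. Its solution is bounded and obeys $\dot V\ge2-2V-C\sqrt V$, so it stays in a compact part of this region. Gronwall's lemma gives the convergence of $(\cR,\cQ)$. Lindeberg's theorem at time $\tau$ gives $\epsilon_N\to\theta(\tau)/\pi$.

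\emph{Cost.} We have $|\bm F|^2=N^2G^2-2NyG+N\cQ$ and $|\nabla\cdot\bm F|\le C(N+|y|)$. After an integration by parts,
\[
\sum_n\Delta Q_n=\int_0^\tau\E\bigl[|\bm F|^2+\nabla\cdot\bm F\bigr]\dd t=N^2\cC+o(N^2).
\]
The entropy change is of lower order. The Gaussian bound on entropy gives $\sum_n\Delta S(w_n)\le(N/2)\ln\E\cQ(\tau)\le CN$. In the other direction,
\[
\sum_n\Delta S(w_n)\ge\Delta S(\vw|\vT,\Xi)=\int_0^\tau\E\bigl[\nabla\cdot\bm F+|\nabla\ln p|^2\bigr]\dd t\ge-CN .
\]
Thus $\Stot/N\to\cC$.

\section{Algorithms that approach the minimal cost}
\label{app:construction}

Since $\alpha^*$ is decreasing, \eqref{eq:tradeoff} gives the lower bound in~\eqref{eq:inf}. It remains to approach this value. Choose $0<\epsilon'<\epsilon$ and $\omega$ with $\alpha^*(\epsilon')/\alpha<\omega<1$. First run Hebbian learning with $G=\sigma_T$ and $h=1$ for a short time. This makes $\theta<\pi/2$, and its contributions to $\cC$ and to the sample ratio are arbitrarily small.

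From then on, let each sample shift the student's field by $D=h\oG$, where
\begin{equation}
\label{eq:optimal}
D=\omega\ell\,\hat z,\qquad h=\tfrac12\omega(1-\omega)\ell^2\chi(\theta),\qquad\ell=\sqrt\cQ\tan\theta .
\end{equation}
Then $hg^2=2\omega/(1-\omega)$. Also $\langle y\oG\rangle=0$, because $\langle y\hat z\rangle=\langle yz\rangle=0$. Equations~\eqref{eq:ode} and~\eqref{eq:theta} become
\begin{equation}
\label{eq:optimalode}
\dot\cQ=\frac2{1-\omega}-2\cQ,\qquad\dot\theta=-\frac{\cot\theta}{(1-\omega)\cQ}.
\end{equation}
In~\eqref{eq:optimal}, including in $\hat z$, we take $\cQ(t)$ and $\theta(t)$ to be the solution of~\eqref{eq:optimalode}, computed in advance. The algorithm therefore needs only $t$, $y$ and the label. Since $\cQ$ is bounded, $\cos\theta$ grows at least exponentially, and we stop at the finite time when $\theta=\pi\epsilon'$. Along the way,
\[
\frac{\dd}{\dd t}\alpha^*(\theta/\pi)=\frac\omega h=\frac{1-\omega}2\,g^2 .
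\]
This stage thus has
\begin{equation}
\label{eq:budget}
\int\frac{\dd t}h\le\frac{\alpha^*(\epsilon')}\omega<\alpha,\qquad\int g^2\,\dd t\le\frac{2\alpha^*(\epsilon')}{1-\omega}.
\end{equation}

We still have to realise the shift by a bounded Lipschitz force with $\overline{G^2}=\oG^{\,2}$. Write $D=\omega\ell\sigma_T\,m(\sigma_Ty/\ell)$ with $m(u)=\varphi(u)/H(-u)$. The function $m$ is decreasing, and $1+m'(u)$ is the variance of a truncated normal variable, so $-1<m'<0$. Also $|um'(u)|\le C[1+m(u)]$. Hence $-\omega\le\partial_yD\le0$ and $|\partial_tD|\le C(1+|D|)$.

The truncated shift $D_M=M\tanh(D/M)$ is then bounded and Lipschitz in $(t,y)$, with $\partial_yD_M\ge-\omega$. For $s\in[0,1]$, the map $y\mapsto y+sD_M$ has slope at least $1-\omega$ and can be inverted. We define $G$ by
\begin{equation}
G\bigl(t,s,\cQ,\,y+sD_M(t,y,\sigma_T),\,x\bigr)=D_M(t,y,\sigma_T)/h(t).
\end{equation}
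This $G$ is bounded and Lipschitz for each label. The trajectories~\eqref{eq:flow} are $y_s=y+sD_M$. They have constant velocity, as in minimally dissipative transport~\cite{aurell}, so $\oG=D_M/h$ and $\overline{G^2}=\oG^{\,2}$.

As $M\to\infty$, the right-hand side of~\eqref{eq:ode} converges locally uniformly to that for $D$, which is locally Lipschitz for $\cQ>\cR^2$. The solutions and the costs converge as well. For large $M$, the limiting error is below $\epsilon$, and the cost bound in~\eqref{eq:budget} holds up to an arbitrarily small amount. Letting $\epsilon'\to\epsilon$ and $\omega\to\alpha^*(\epsilon)/\alpha$ proves~\eqref{eq:inf}.

If the force may use the teacher's field, take $\hat z=z$ and $\chi=1$. Then $D=\omega(x\sqrt\cQ/\cos\theta-y)$ and $\partial_yD=-\omega$. The same construction applies, with $x$ also replaced by $M\tanh(x/M)$ in $D_M$. This completes the proof of Theorem~\ref{thm:optimal}.

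\end{document}
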